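\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\pU}{\hat p^{\pi_U}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Logarithmic Entropy--Energy Principle and an Exact Criterion for Predictive Admissibility in Location Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the uniform-prior predictive density based on one observation from a $d$-dimensional location model is admissible under Kullback--Leibler loss. For infinitely divisible noise, Takanashi and McAlinn stated that the integrated regret equals the Dirichlet energy of the square-rooted marginal, and that admissibility is equivalent to recurrence. We show that both statements fail, and replace them using the entropy production of the noise. For every infinitely divisible model and every proper prior, the regret for the entire future equals the time integral of this energy. For every noise density, the regret for any number of future observations is comparable to the energy, up to a fixed smoothing of the prior. It follows that the uniform-prior predictive density is admissible if and only if its risk is finite and an entropy capacity vanishes. No divisibility, symmetry, smoothness or moment condition is needed. For unimodal noise densities or L\'evy measures, we reduce the criterion to an explicit test on the tails. It agrees with recurrence under weak scaling, but is strictly stronger in general, in both one and two dimensions.
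\end{abstract}

\noindent\textbf{Keywords:} Predictive density estimation, Kullback--Leibler regret, Admissibility, Entropy production, Capacity, Recurrence.

\section{Introduction}

In a location model, the standard predictive density under logarithmic score is the formal Bayes rule $\pU$ for the Lebesgue prior. It is the best equivariant rule and has constant risk. For Gaussian noise it can be uniformly improved exactly when $d\ge3$ \cite{Komaki01,GLX,BGX}. For general noise the tails matter as much as the dimension, and one would like a criterion that can be read from the noise law.

Takanashi and McAlinn \cite{TM26,TM23} proposed such a criterion for infinitely divisible (ID) noise. They view $\pU$ as the transition density of a symmetric L\'evy process with Dirichlet form $\cE$. Theorem~1 of \cite{TM26} states that the integrated regret of $\pU$ under a prior $\pi$ equals $\cE(\sqrt{M^\pi},\sqrt{M^\pi})$, where $M^\pi$ is the marginal density. Theorem~2 there states that $\pU$ is admissible if and only if the process is recurrent. The identity fails already for a Gaussian prior in the Gaussian model (Section~\ref{sec:gauss}). With jumps the discrepancy changes the answer to the admissibility question. A jump from prior height $a$ to a much smaller height $b$ costs about $a$ in Dirichlet energy, but about $a\log(a/b)$ in regret.

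Our first main result carries out the entropy--energy program with an energy $\cJ$ that retains this logarithm. In ID models it gives an exact identity for the regret over the entire future. In \emph{every} location model it gives two-sided bounds for the regret over any finite future. The main difficulty is the lower bound, which says that a single future observation already detects the full logarithmic cost.

The statistical consequence is a necessary and sufficient condition, valid for every noise density: $\pU$ is admissible if and only if its risk is finite and the $\cJ$-capacity of the unit ball is zero. In particular, admissibility does not depend on how many observations are predicted.

We then estimate this capacity by a series involving only the tails. The upper estimate always holds, and the matching lower estimate holds under unimodality. The resulting test confirms the classification of Cauchy and stable models stated in \cite{TM26}. It also produces recurrent ID models with finite risk in which $\pU$ is inadmissible. On the line, tails of order $r^{-1}\log r$ and finite risk guarantee admissibility, whereas tails of order $r^{-1}(\log r)^{1+\delta}$ do not, even if recurrence is assumed as well.

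\textit{Related work.} The link between admissibility and recurrence is due to Brown \cite{Brown71}. Eaton \cite{Eaton} showed that recurrence of a symmetric Markov chain suffices in quadratically regular problems, and Hobert and Robert \cite{HR} transferred this chain to the sample space. The setting of this paper, and the idea of converting predictive regret into a nonlocal energy, come from \cite{TM26,TM23}. Komaki \cite{Komaki26} and Li and Komaki \cite{LK} recently settled Gamma scale models, which are light-tailed location models on the log scale. There the Jeffreys predictive density is admissible exactly when $d\le2$. Li and Komaki bound the regret from above by a translation energy, as we do. They rely on the beta--gamma factorization and allow different past and future noise laws, whereas we take one arbitrary law for both. Our identity rests on a de Bruijn formula. See \cite{Rioul} for the mutual-information approach with Gaussian noise, and \cite{Erbar,Johnson} for entropy along jump semigroups. Our test is an entropic counterpart of Shepp's recurrence test \cite{Shepp}, \cite[Section~38]{Sato}. Heavy-tailed examples of inadmissible invariant point estimators go back to \cite{Perng,Fox}.

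\section{Main Results}

Section~\ref{sec:brd} writes the Bayes risk difference as a mutual information. Theorem~\ref{thm:energy} relates it to the entropy energy, and Theorem~\ref{thm:adm} gives the admissibility criterion. Sections~\ref{sec:test}, \ref{sec:gauss} and \ref{sec:counter} make the criterion explicit, specialize to Gaussian noise, and separate admissibility from recurrence.

\subsection{Bayes risk difference and mutual information}\label{sec:brd}

Let $f$ be any probability density on $\R^d$, and let $\varepsilon_0,\varepsilon_1,\dots$ be independent with density $f$. We observe $X=\theta+\varepsilon_0$ and predict $Y=(\theta+\varepsilon_1,\dots,\theta+\varepsilon_m)$, whose density is $F_\theta(y)=\prod_i f(y_i-\theta)$. The setting of \cite{TM26} is $m=1$ with ID noise. A predictive density $\hat p(y|x)$ has risk
\[
R_{\KL}(\theta,\hat p)=\int \KL\big(F_\theta\,\|\,\hat p(\cdot|x)\big)f(x-\theta)\,dx .
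\]
It is admissible if no predictive density has risk at most as large for all $\theta$ and smaller for some $\theta$.

Put $Z_i=\varepsilon_i-\varepsilon_0$, let $q_m$ be the density of $(Z_1,\dots,Z_m)$, and write $q=q_1$. The benchmark is $\pU(y|x)=q_m(y_1-x,\dots,y_m-x)$. Denote its constant risk by $\rr_m\in[0,\infty]$.

Apart from the Lebesgue prior $\pi_U$, a prior will mean a nonzero finite measure $\pi$, and we identify measures with their densities. Write $M^\pi=\pi*f$ for the marginal, $\hat p^\pi$ for the Bayes predictive density, and $B_{\KL}(\pi,\hat p)=\int R_{\KL}(\theta,\hat p)\pi(d\theta)$. The integrated regret is
\[
D_m(\pi)=\int\KL\big(\hat p^\pi(\cdot|x)\,\|\,\pU(\cdot|x)\big)M^\pi(x)\,dx .
\]
It is homogeneous of degree one in $\pi$. Below, $I$ denotes mutual information.

\begin{lemma}\label{lem:brd}
If $\theta\sim\pi$ is a probability, then $D_m(\pi)=I(X;Z_1,\dots,Z_m)$ and
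\[
\rr_m=B_{\KL}(\pi,\hat p^\pi)+D_m(\pi).
\]
Also $\rr_1\le\rr_m\le m\rr_1$. If $f$ is bounded and $\E\log(1+|\varepsilon_0|)<\infty$, then $\rr_1<\infty$.
\end{lemma}

\subsection{Equivalence between Bayes risk difference and entropy energy}

We call $(A,\nu)$ a \emph{generating pair} of the model in either of two cases:
\begin{itemize}
\item $A=0$ and $\nu(dz)=f(z)dz$, a choice available in every model;
\item $f$ is the density of $\mathrm{ID}(A,\nu,\gamma)$, with Gaussian covariance $A$ and L\'evy measure $\nu$.
\end{itemize}
Let $\Phi(a,b)=a\log(a/b)-a+b$. The \emph{entropy energy} of a positive, locally Lipschitz prior density $u$ is
\begin{equation}\label{eq:J}
\cJ(u)=\frac12\int\frac{\langle A\nabla u,\nabla u\rangle}{u}\,dx+\iint\Phi\big(u(x),u(x+z)\big)\,\nu(dz)\,dx .
\end{equation}
With $\tau_z$ denoting translation of measures by $z$, this extends to all priors as
\begin{equation}\label{eq:Jgen}
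\cJ(\pi)=\sup_{v\in C_c^\infty(\R^d;\R^d)}\int\Big\{\operatorname{div}(Av)-\tfrac12\langle Av,v\rangle\Big\}d\pi+\int\KL(\tau_z\pi\|\pi)\,\nu(dz).
\end{equation}
The quadratic counterpart is
\[
\cE(g,g)=\int\langle A\nabla g,\nabla g\rangle\,dx+\iint\{g(x+z)-g(x)\}^2\nu(dz)\,dx ,
\]
which for the ID pair is the Dirichlet form of \cite{TM26}. We always have $\cJ(u)\ge\cE(\sqrt u,\sqrt u)$, and for symmetric $\nu$ we have $\cJ(u)=\frac12\cE(u,\log u)$.

\begin{theorem}\label{thm:energy}
\begin{enumerate}
\item[(i)] Let $f$ be the density of $\mathrm{ID}(A,\nu,\gamma)$, and let $\mu_t=\mathrm{ID}(tA,t\nu,t\gamma)$. For every prior $\pi$, with the value $+\infty$ allowed,
\begin{equation}\label{eq:identity}
D_m(\pi)\ \uparrow\ \int_0^1\cJ(\pi*\mu_t)\,dt\qquad(m\to\infty).
\end{equation}
\item[(ii)] Let $f$ be any density and $(A,\nu)$ any generating pair. There are a constant $c>0$ and a positive continuous probability density $\kappa$, depending only on the model and the pair, such that for every prior $\pi$ and every $m\ge1$,
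\begin{equation}\label{eq:twosided}
c\,\cJ(\pi*\kappa)\le D_1(\pi)\le D_m(\pi)\le\cJ(\pi).
\end{equation}
\end{enumerate}
\end{theorem}

Some smoothing is necessary on the left of \eqref{eq:twosided}, since a unit point mass has infinite energy and regret $\rr_m$. The smoothing does no harm in Blyth's method. Let $B$ be the open unit ball, and define the \emph{entropy capacity}
\[
\Capa=\inf\{\cJ(\pi):\ \pi\text{ a finite measure},\ \pi(B)\ge1\}.
\]

\begin{theorem}\label{thm:adm}
For every density $f$ on $\R^d$, every generating pair and every $m\ge1$,
\[
\pU\text{ is admissible}\quad\Longleftrightarrow\quad \rr_1<\infty\ \text{ and }\ \Capa=0 .
\]
\end{theorem}

We call the model \emph{recurrent} if the random walk with step density $q$ is recurrent. For ID noise this is the recurrence considered in \cite{TM26}. Zero entropy capacity implies recurrence (Appendix~\ref{app:adm}), so the assertion of \cite{TM26} that transience implies inadmissibility remains true.

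\subsection{A tail test and application to various distributions}\label{sec:test}

For a generating pair and $r\ge1$, put
\[
T(r)=\nu(|z|>r),\qquad h(r)=\frac{\tr A}{r^2}+\int\min\Big(1,\frac{|z|^2}{r^2}\Big)\nu(dz),\qquad w(r)=\int_1^r\frac{ds}{s^{d+1}h(s)} .
\]
Call $\nu$ \emph{unimodal} if it has a density that is nonincreasing in $|z|$ on each half-line ($d=1$), or radial and nonincreasing ($d\ge2$). On the line this covers all self-decomposable laws through their L\'evy measures. Through the pair $(0,f)$ it also covers all unimodal densities, after moving the mode to the origin. For unimodal $\nu$, recurrence is equivalent to Shepp's condition $w(\infty)=\infty$ (Appendix~\ref{app:prelim}).

Let $K=4^d$. An \emph{exhaustion} is a sequence $R=(R_j)_{j\ge0}$ with
\[
R_0\ge1,\qquad R_{j+1}\ge2R_j,\qquad \sum_jK^{-j}R_j^d<\infty .
\]
It describes a proper radial prior of height $K^{-j}$ at radius $R_j$. Its cost is
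\begin{equation}\label{eq:Gamma}
\Gamma(R)=\sum_{j\ge0}K^{-j}\bigg\{\frac1{w(R_{j+1})-w(R_j)}+R_j^d\sum_{i>j}T(R_i)\bigg\}.
\end{equation}
The first term is a Dirichlet energy. The second charges a long jump once for each level that it crosses.

\begin{theorem}\label{thm:test}
For every generating pair there is a constant $C$ with $\Capa\le C\inf_R\Gamma(R)$. If $\nu$ is unimodal, then also $\inf_R\Gamma(R)\le C\Capa$. Thus, when $\rr_1<\infty$, the condition $\inf_R\Gamma(R)=0$ is sufficient for admissibility of $\pU$, and for unimodal $\nu$ it is necessary as well.
\end{theorem}

Say that a positive nonincreasing function $\bar h$ on $[1,\infty)$ has \emph{weak scaling} if there are $C,\alpha>0$ with $\bar h(\lambda r)\le C\lambda^{-\alpha}\bar h(r)$ for all $\lambda,r\ge1$.

\begin{corollary}\label{cor:scaling}
Assume $\rr_1<\infty$.
\begin{enumerate}
\item[(i)] If $h\le\bar h$, where $\bar h$ has weak scaling and $\int_1^\infty dr/(r^{d+1}\bar h(r))=\infty$, then $\pU$ is admissible. In particular, it is admissible whenever
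\[
d=1\text{ and }\Prob(|\varepsilon_0|>r)=O(r^{-1}\log r),\qquad\text{or}\qquad d=2\text{ and }\Prob(|\varepsilon_0|>r)=O(r^{-2}).
\]
\item[(ii)] Suppose that $h$ has weak scaling, and that $d=1$ or $\nu$ is unimodal. Then admissibility, recurrence and $w(\infty)=\infty$ are equivalent.
\end{enumerate}
\end{corollary}

On the line, the benchmark for a stable, Student or Pareto law with tail index $\alpha$ is therefore admissible exactly when $\alpha\ge1$, whatever the skewness. For the isotropic Cauchy law it is admissible exactly when $d=1$. For any density with finite variance and finite risk it is admissible exactly when $d\le2$, since every model with $d\ge3$ is transient.

\subsection{The Gaussian case}\label{sec:gauss}

If $A=vI$ and $\nu=0$, then $\cJ(u)=2v\int|\nabla\sqrt u|^2$. In this case \eqref{eq:identity} is the formula of Brown, George and Xu \cite{BGX} in the limit of zero future variance. Since $\cJ(u)=2\cE(\sqrt u,\sqrt u)$, entropy capacity and ordinary capacity vanish together.

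Even here the one-step regret differs from the energy of $\sqrt{M^\pi}$. Take $d=v=1$ and $\pi=\mathcal N(0,s)$. The squared correlation of $X$ and $Z_1$ is $1/(2s+2)$, so Lemma~\ref{lem:brd} gives
\[
D_1(\pi)=-\frac12\log\Big(1-\frac1{2(s+1)}\Big)>\frac1{4(s+1)}=\cE\big(\sqrt{M^\pi},\sqrt{M^\pi}\big).
\]
This contradicts Theorem~1 of \cite{TM26}. None of our proofs uses a result of that paper.

\subsection{Recurrent models with an inadmissible benchmark}\label{sec:counter}

Without weak scaling, the second term of \eqref{eq:Gamma} can decide the question.

\begin{theorem}\label{thm:counter}
\begin{enumerate}
\item[(i)] For $d=1$ and for $d=2$ there is a symmetric unimodal $\nu$ such that the model $\mathrm{ID}(I,\nu,0)$ is recurrent, has $\rr_1<\infty$, and has an inadmissible benchmark.
\item[(ii)] Let $d=1$. Let $n_0$ be a symmetric L\'evy density that is positive, continuous and nonincreasing on $(0,\infty)$, with
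\begin{equation}\label{eq:envelope}
\int_1^\infty n_0(z)\log z\,dz<\infty,\qquad\int_1^\infty\frac{dz}{z^3n_0(z)}<\infty .
\end{equation}
Then $\nu$ in (i) can be chosen with a density $n\le n_0$.
\end{enumerate}
\end{theorem}

The second condition in \eqref{eq:envelope} is Sandri\'c's transience condition \cite{Sandric} for the envelope $n_0$. For any $\delta>0$ we may take $n_0(z)=z^{-2}(\log|z|)^{1+\delta}$ for large $|z|$. Removing the jumps larger than $r$ and applying Chebyshev's inequality then gives
\[
\Prob(|\varepsilon_0|>r)\le h(r)=O\big(r^{-1}(\log r)^{1+\delta}\big).
\]
So the exponent of the logarithm in Corollary~\ref{cor:scaling}(i) cannot be increased, even among smooth, symmetric, recurrent ID models.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\bigskip
\centerline{\textbf{\Large Appendix}}

\section{The benchmark as a Markov kernel, and information inequalities}\label{app:prelim}

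Positive constants $c,C$ depend only on the model and the pair unless stated otherwise, and may change from line to line. For $u,v$ of equal mass, $\KL(u\|v)=\int\Phi(u,v)$. We use the elementary bounds
\begin{equation}\label{eq:Phi}
(\sqrt a-\sqrt b)^2\le\Phi(a,b)\le\frac{(a-b)^2}{b}=\big(1+\sqrt{a/b}\big)^2(\sqrt a-\sqrt b)^2 .
\end{equation}
We also use the standard properties of relative entropy: the chain rule, data processing, convexity, joint weak lower semicontinuity, and continuity along increasing $\sigma$-fields.

Fix the probability density $\kappa_0(x)\propto\exp(-\sqrt{1+|x|^2})$. For any prior $\pi$, the function $u=\pi*\kappa_0$ is smooth and satisfies
\begin{equation}\label{eq:kappa}
u(x+z)\le e^{|z|}u(x),\qquad|\nabla u|+|\nabla^2u|\le Cu,\qquad u\ge e^{-1}\pi(B)\kappa_0 .
\end{equation}

\subsection{The symbol and recurrence}

Put $\Psi(\xi)=\langle A\xi,\xi\rangle+2\int(1-\cos\langle\xi,z\rangle)\nu(dz)$. By Plancherel's theorem, $\cE(g,g)=(2\pi)^{-d}\int\Psi|\widehat g|^2$ for $g\in H^1(\R^d)$. For the pair $(0,f)$ we have $\Psi=2(1-\operatorname{Re}\widehat f)$, and for the ID pair $|\widehat f|^2=e^{-\Psi}$.

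\begin{lemma}\label{lem:symbol}
\begin{enumerate}
\item[(a)] $c\min(1,|\xi|^2)\le1-|\widehat f(\xi)|^2\le2(1-\operatorname{Re}\widehat f(\xi))\le C(1-|\widehat f(\xi)|^2)$.
\item[(b)] $\Psi\ge1-|\widehat f|^2$ everywhere. For $0<|\xi|\le1$ we have $\Psi(\xi)\le C(1-|\widehat f(\xi)|^2)$ and $\Psi(\xi)\le4h(1/|\xi|)$.
\item[(c)] If $\nu$ is unimodal, $r\ge1$ and $|\xi|\ge1/r$, then $\Psi(\xi)\ge c\,h(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $a>0$ with $\Prob(|\varepsilon_0|\le a)\ge1/2$. We have $1-|\widehat f(\xi)|^2=\E(1-\cos\langle\xi,Z_1\rangle)$. For $|\xi|\le1/(2a)$ this is at least $\frac14\int_{|z|\le2a}\langle\xi,z\rangle^2q(z)dz$, a positive definite form in $\xi$. For the other $\xi$ it is bounded below, because $|\widehat f|$ is continuous, is less than one off the origin, and vanishes at infinity. The second inequality follows from $1-x^2\le2(1-x)$. For the third, use
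\[
1-\cos s\le2\{1-\cos(s-t)\}+2(1-\cos t)
\]
with $s=\langle\xi,\varepsilon_0\rangle$ and $t=\langle\xi,\varepsilon_1\rangle$. Taking expectations on $\{|\varepsilon_1|\le a\}$ gives $\frac12(1-\operatorname{Re}\widehat f)\le2(1-|\widehat f|^2)+C\min(1,|\xi|^2)$. Now apply the first inequality.

(b) This follows from (a), the two formulas for $\Psi$, and $2(1-\cos s)\le4\min(1,s^2)$.

(c) Both $\Psi$ and $h$ depend on $\nu$ only through its symmetrization, which is a mixture of uniform laws on centered balls. If $W$ is uniform on a ball of radius $b$, then
\[
\E(1-\cos\langle\xi,W\rangle)\ge c_d\min(1,b^2|\xi|^2)\ge c_d\,\E\min(1,|W|^2/r^2).
\]
This bounds the integral in $h(r)$. The term $\tr A/r^2$ is covered by $\Psi\ge c\min(1,|\xi|^2)$.
\end{proof}

The step density $q$ has the nonnegative characteristic function $|\widehat f|^2$. By the Chung--Fuchs criterion \cite{CF}, the model is recurrent if and only if $\int_B d\xi/(1-|\widehat f|^2)=\infty$. By (b), this is equivalent to
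\begin{equation}\label{eq:CF}
\int_B\frac{d\xi}{\Psi(\xi)}=\infty .
\end{equation}
In polar coordinates, (b) shows that $w(\infty)=\infty$ implies recurrence, and (c) gives the converse for unimodal $\nu$.

Note also that $h$ is positive and nonincreasing, and that $r^2h(r)$ is nondecreasing. Monotonicity of $h$ and the substitution $s\mapsto2s$ give
\begin{equation}\label{eq:doubling}
w(4r)-w(2r)\ge2^{-d}\{w(2r)-w(r)\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:brd}}

The vector $Z=(Z_1,\dots,Z_m)$ has density $q_m$. Given $X=x$, its density is $\hat p^\pi(x+z_1,\dots,x+z_m|x)$. Hence $D_m(\pi)=I(X;Z)$. In the same way $\rr_m=I(\varepsilon_0;Z)=I((\theta,X);Z)$. The chain rule gives $\rr_m=I(X;Z)+I(\theta;Y|X)$, and the last term is $B_{\KL}(\pi,\hat p^\pi)$.

Clearly $\rr_1\le\rr_m$. The quantity $I(\varepsilon_0;Z)$ is the mean divergence of the conditional law of $Z$ from $q_m$, and it does not decrease when $q_m$ is replaced by another density. The choice $q^{\otimes m}$ gives $\rr_m\le m\rr_1$. For $m=1$, a density proportional to $(1+|z|)^{-d-1}$ gives the last assertion. \qed

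\subsection{Information about the noise}

For independent $\theta\sim\pi$ and $W\sim\mu$, put $H(\pi;\mu)=I(\theta+W;W)$.

\begin{lemma}\label{lem:info}
For probability measures $\pi,\mu,\mu',N$ the following hold.
\begin{enumerate}
\item[(a)] $\int\KL(\tau_z\pi\|N)\mu(dz)=H(\pi;\mu)+\KL(\pi*\mu\|N)$.
\item[(b)] None of $H(\pi;\mu)$, $D_m(\pi)$ and $\cJ(\pi)$ increases when $\pi$ is replaced by $\pi*\mu'$.
\item[(c)] $H(\pi;\mu*\mu')=H(\pi;\mu)+H(\pi*\mu;\mu')\le H(\pi;\mu)+H(\pi;\mu')$.
\item[(d)] $H$ (jointly) and $\cJ$ are weakly lower semicontinuous. Translating $\mu$ does not change $H$.
\item[(e)] $D_m(\pi)\uparrow H(\pi;f)$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the chain rule for relative entropy. Parts (b) and (d) follow from data processing and lower semicontinuity. For the first term of \eqref{eq:Jgen}, use that it is a supremum of a translation-invariant family of weakly continuous linear functionals.

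For (c), let $S=\theta+W+W'$ with $W'\sim\mu'$ independent of $(\theta,W)$. Then $I(S;W+W')=I(S;W,W')=I(S;W|W')+I(S;W')$. The inequality follows from (b).

For (e), $D_m(\pi)\uparrow I(X;(Z_i)_{i\ge1})$. The sequence $(Z_i)$ is independent of $X$ given $\varepsilon_0$. It also determines $\varepsilon_0$ almost surely, because its empirical law converges to $\tau_{-\varepsilon_0}f$ and distinct translates of $f$ differ. So the limit is $I(X;\varepsilon_0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:energy}}

By homogeneity we take $\pi$ to be a probability.

\subsection{The identity}

We first prove that for all $s>0$,
\begin{equation}\label{eq:sandwich}
s\,\cJ(\pi*\mu_s)\le H(\pi;\mu_s)\le s\,\cJ(\pi).
\end{equation}
In Steps 1--3, $\pi=u$ is a positive $C^2$ density with $|\nabla u|+|\nabla^2u|\le Cu$, and constants may depend on $u$. This class is stable under convolution with probability measures. Let $\cJ_A(u)$ be the first term of \eqref{eq:J}, and let $G_s=\mathcal N(0,sA)$. Let $\nu_\delta$ be the restriction of $\nu$ to $\{|z|>\delta\}$, and $\lambda_\delta$ its mass.

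\emph{1. Gaussian part.} Write $\ell=\log\{u(x+z)/u(x)\}$, so that $\KL(\tau_zu\|u)=\int u\,(e^\ell-1-\ell)\,dx$. Take $z=\sqrt s\,W$ with $W\sim G_1$. As $s\downarrow0$, the ratio $(e^\ell-1-\ell)/s$ tends to $\frac12\langle\nabla\log u,W\rangle^2$, and it is dominated by $C|W|^2e^{C|W|}$. Taylor's formula gives $|u*G_s-u|\le Csu$ for $s\le1$, so $\KL(u*G_s\|u)=O(s^2)$ by \eqref{eq:Phi}. Lemma~\ref{lem:info}(a) yields
\[
H(u;G_s)=s\cJ_A(u)+o(s).
\]
By Lemma~\ref{lem:info}(c), $H(u;G_s)\le nH(u;G_{s/n})$. Letting $n\to\infty$ gives $H(u;G_s)\le s\cJ_A(u)$ for every $s$.

\emph{2. Upper bound.} For large $n$ let $\beta_n=(1-s\lambda_\delta/n)\delta_0+(s/n)\nu_\delta$. Lemma~\ref{lem:info}(a) with $N=u$ gives $H(u;\beta_n)\le(s/n)\int\KL(\tau_zu\|u)\nu(dz)$. By (c), $H(u;G_s*\beta_n^{*n})\le s\cJ(u)$. As $n\to\infty$ and then $\delta\downarrow0$, suitable translates of $G_s*\beta_n^{*n}$ converge weakly to $\mu_s$. The upper bound in \eqref{eq:sandwich} follows from (d).

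\emph{3. Lower bound.} Write $\mu_s$ as the convolution of the compound Poisson law with intensity $s\nu_\delta$ and a law $\zeta_s$. Then $G_s$ is a convolution factor of $\zeta_s$, we have $\zeta_s\to\delta_0$ as $s\downarrow0$, and $\mu_s\ge e^{-s\lambda_\delta}(\zeta_s+s\,\zeta_s*\nu_\delta)$. Lemma~\ref{lem:info}(a) with $N=u*\mu_s$ and convexity give
\[
H(u;\mu_s)\ge e^{-s\lambda_\delta}\Big\{H(u;\zeta_s)+s\int\KL\big(\tau_z(u*\zeta_s)\,\|\,u*\mu_s\big)\nu_\delta(dz)\Big\}.
\]
Here $H(u;\zeta_s)\ge H(u;G_s)$ by (c). Divide by $s$ and let $s\downarrow0$, using Step~1, lower semicontinuity and Fatou's lemma. Then let $\delta\downarrow0$. This gives $\liminf_{s\downarrow0}H(u;\mu_s)/s\ge\cJ(u)$. Apply it to $u*\mu_s$ in
\[
H(u;\mu_s)=\sum_{i=0}^{n-1}H(u*\mu_{is/n};\mu_{s/n})\ge nH(u*\mu_s;\mu_{s/n}).
\]
Letting $n\to\infty$ proves the lower bound in \eqref{eq:sandwich}.

\emph{4. General priors.} The densities $u_k=\pi*\{k^d\kappa_0(k\,\cdot)\}$ belong to the class above and converge weakly to $\pi$. By Lemma~\ref{lem:info}(b) and (d), each of the three terms of \eqref{eq:sandwich} for $u_k$ converges to the corresponding term for $\pi$. So \eqref{eq:sandwich} holds for all $\pi$.

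\emph{5. Integration.} The function $j(t)=\cJ(\pi*\mu_t)$ is nonincreasing. Split $\mu_1$ into $n$ equal factors, and apply Lemma~\ref{lem:info}(c) and \eqref{eq:sandwich}:
\[
H(\pi;\mu_1)\ge\frac1n\sum_{i=1}^nj(i/n)\ge\int_{1/n}^1j,\qquad
H(\pi*\mu_{1/n};\mu_1)\le\frac1n\sum_{i=1}^nj(i/n)\le\int_0^1j .
\]
Let $n\to\infty$, using (d) in the second inequality. Then $H(\pi;f)=\int_0^1j$, and (e) proves \eqref{eq:identity}.

\subsection{The two-sided bound}

Write $\cJ_f$ for the energy of the pair $(0,f)$. Lemma~\ref{lem:info}(a) and (e) give $D_1(\pi)\le D_m(\pi)\le H(\pi;f)\le\cJ_f(\pi)$. For the ID pair, $H(\pi;f)\le\cJ(\pi)$ by \eqref{eq:sandwich}. It remains to prove the lower bound. Put
\[
\kappa_1=\kappa_0*\sum_{k\ge1}2^{-k}f^{*k},\qquad u=\pi*\kappa_1 .
\]
Then $u$ is a convolution of $M^\pi$ with a probability measure, $\log u$ is $1$-Lipschitz, and
\begin{equation}\label{eq:excessive}
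M^u=u*f\le2u .
\end{equation}

\emph{1. The quadratic part.} For a measure $\mu$ put $V_\mu(u)=\iint\{\sqrt{u(x+z)}-\sqrt{u(x)}\}^2\mu(dz)dx$. Let $P^\pi(x,y)=\int f(x-\theta)f(y-\theta)\pi(d\theta)$. By \eqref{eq:Phi},
\[
D_1(\pi)=\iint\Phi\big(P^\pi(x,y),M^\pi(x)q(y-x)\big)\ge\iint\Big\{\sqrt{P^\pi(x,y)}-\sqrt{M^\pi(x)q(y-x)}\Big\}^2 .
\]
Since $P^\pi$ and $q$ are symmetric, the same bound holds with $M^\pi(y)$ in place of $M^\pi(x)$. The triangle inequality in $L^2$ gives $V_q(M^\pi)\le4D_1(\pi)$. Convolution contracts Hellinger distance, so $V_q(u)\le V_q(M^\pi)$. Plancherel's theorem and Lemma~\ref{lem:symbol}(a) give $V_f(u)\le CV_q(u)$. Together with Lemma~\ref{lem:info}(b), this shows
\begin{equation}\label{eq:quadratic}
V_f(u)+V_q(u)+D_1(u)\le CD_1(\pi).
\end{equation}

\emph{2. Replacing the parameter by the future observation.} Fix $a>0$ with $\Prob(|\varepsilon_0|\le a)\ge1/2$. By \eqref{eq:Phi}, $\cJ_f(u)\le CV_f(u)+S$, where
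\[
S=\iint_{u(\theta)>4e^{2a}u(x)}f(x-\theta)\,u(\theta)\log\frac{u(\theta)}{u(x)}\,d\theta\,dx .
\]
Insert the factor $2\int_{|y-\theta|\le a}f(y-\theta)dy\ge1$, and put $t(x,y)=u(y)/u(x)$. On the domain of integration $e^{-a}\le u(\theta)/u(y)\le e^a$. Hence $t>4e^a$ there, and
\[
u(\theta)\log\frac{u(\theta)}{u(x)}\le e^au(y)(a+\log t)\le2e^au(y)\log t .
\]
Define $\lambda(x,y)\in[0,1]$ and $s(x,y)$ by
\[
\lambda\,q(y-x)=\int_{|y-\theta|\le a}f(x-\theta)f(y-\theta)\,d\theta,\qquad s=e^{-a}\lambda\,q(y-x)\,u(y).
\]
Integrating out $\theta$, we obtain
\begin{equation}\label{eq:S}
S\le4e^{2a}\iint_{t>4}s\log t\,dx\,dy .
\end{equation}

\emph{3. The logarithmic part.} Work at a point where $s>0$, and write $q$ for $q(y-x)$. Put $b=2u(x)q$. We have $s\le P^u(x,y)$, and $b\ge M^u(x)q$ by \eqref{eq:excessive}. We claim that
\[
s\log(s/b)\le\Phi\big(P^u(x,y),M^u(x)q\big)+s .
\]
This is trivial if $s\le b$. Otherwise it follows from $\Phi(P^u,M^uq)\ge\Phi(s,b)$. Indeed, where its first argument exceeds its second, $\Phi$ increases in the first and decreases in the second.

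Since $s/b=\lambda t/(2e^a)$ and $\lambda\log(1/\lambda)\le1$,
\[
s\log t\le\Phi(P^u,M^uq)+s\Big(1+\log\frac{2e^a}\lambda\Big)\le\Phi(P^u,M^uq)+Cq\,u(y).
\]
On $\{t>4\}$ we have $u(y)\le4\{\sqrt{u(y)}-\sqrt{u(x)}\}^2$. So \eqref{eq:S} gives $S\le C\{D_1(u)+V_q(u)\}$. By \eqref{eq:quadratic},
\[
\cJ_f(\pi*\kappa_1)\le CD_1(\pi).
\]
This proves \eqref{eq:twosided} for the pair $(0,f)$, with $\kappa=\kappa_1$. For the ID pair take $\kappa=\kappa_1*f$. Then \eqref{eq:sandwich} gives $\cJ(\pi*\kappa)\le H(u;f)\le\cJ_f(u)\le CD_1(\pi)$. \qed

\section{Proof of Theorem~\ref{thm:adm}}\label{app:adm}

If $\rr_1=\infty$, the benchmark has infinite risk everywhere. It is then dominated by $\hat p=F_0$, whose risk vanishes at $\theta=0$. Assume from now on that $\rr_1<\infty$, so that $\rr_m<\infty$. We combine Theorem~\ref{thm:energy} with the arguments of Blyth \cite{Blyth} and Stein \cite{Stein}. We give the details because the loss is unbounded and domination is required at every $\theta$.

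\emph{1. Suppose $\Capa=0$.} Choose $\pi_n$ with $\pi_n(B)\ge1$ and $\cJ(\pi_n)\to0$, and put $u_n=\pi_n*\kappa_0$. Then $D_m(u_n)\le\cJ(u_n)\le\cJ(\pi_n)\to0$. Suppose $R_{\KL}(\theta,\hat p)\le\rr_m$ for all $\theta$. By Lemma~\ref{lem:brd},
\[
\int\KL\big(\hat p^{u_n}(\cdot|x)\|\hat p(\cdot|x)\big)M^{u_n}(x)dx=B_{\KL}(u_n,\hat p)-B_{\KL}(u_n,\hat p^{u_n})\le D_m(u_n).
\]
By \eqref{eq:Phi} and the triangle inequality, $\iint(\sqrt{\hat p}-\sqrt{\pU})^2M^{u_n}(x)\,dy\,dx\le4D_m(u_n)$. Since $M^{u_n}\ge e^{-1}\kappa_0*f>0$, we get $\hat p=\pU$ almost everywhere. The two risks then agree at every $\theta$, so $\pU$ is admissible.

\emph{2. Suppose $\Capa>0$.} We have $(\pi*\kappa)(B)\ge c\,\pi(B)$. By homogeneity and \eqref{eq:twosided}, there is $c_0>0$ with $D_m(\pi)\ge c_0\pi(B)$ for all priors. We construct a predictive density with risk at most
\[
t(\theta)=\rr_m-c_0\mathbf 1_B(\theta).
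\]

Let $\mathcal S$ be the set of $\varphi(x,y)\ge0$ with $\int\varphi(x,y)^2dy\le1$ for almost every $x$. It is bounded, closed and convex in $L^2(\kappa_0(x)\,dx\,dy)$, hence weakly compact. Extend the risk to the subdensities $\varphi^2$ by the same formula. The loss at $x$ can be written as
\[
\int\Big\{F_\theta\log\frac{F_\theta}{\varphi^2}-2F_\theta+2\sqrt{F_\theta}\,\varphi\Big\}dy+2\Big(1-\int\sqrt{F_\theta}\,\varphi\,dy\Big).
\]
The first integrand and the last term are nonnegative. A norm-convergent sequence in $\mathcal S$ has a subsequence converging almost everywhere, and in $L^2(dy)$ for almost every $x$. Fatou's lemma, first in $y$ and then in $x$, shows that $\varphi\mapsto R_{\KL}(\theta,\varphi^2)$ is norm lower semicontinuous. It is convex, so it is weakly lower semicontinuous.

Fix $\theta_1,\dots,\theta_k$, and let
\[
V=\{v\in\R^k:\text{ some }\varphi\in\mathcal S\text{ has }R_{\KL}(\theta_i,\varphi^2)\le v_i\text{ for all }i\}.
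\]
This set is nonempty, convex, closed, and stable under increasing coordinates. If $(t(\theta_i))_i\notin V$, separation gives a nonzero $\lambda\ge0$ with $\inf_V\langle\lambda,v\rangle>\sum_i\lambda_it(\theta_i)$. Put $\pi=\sum_i\lambda_i\delta_{\theta_i}$. For $0<\eta<1$, the rule $(1-\eta)\hat p^\pi+\eta\pU$ has finite risk everywhere. Its Bayes risk is at most $B_{\KL}(\pi,\hat p^\pi)-\pi(\R^d)\log(1-\eta)$. Letting $\eta\downarrow0$,
\[
\inf_V\langle\lambda,v\rangle\le\rr_m\pi(\R^d)-D_m(\pi)\le\sum_i\lambda_it(\theta_i),
\]
a contradiction.

So the weakly compact sets $\{\varphi\in\mathcal S:R_{\KL}(\theta,\varphi^2)\le t(\theta)\}$, $\theta\in\R^d$, have the finite intersection property. Take $\varphi$ in their intersection. The predictive density $\varphi^2+(1-\int\varphi^2dy)\pU$ has risk at most $t$, and dominates $\pU$. \qed

\medskip
\emph{Zero capacity implies recurrence.} Suppose \eqref{eq:CF} fails. Since $\Psi\ge c$ outside $B$, we have $\int|\widehat{\mathbf 1_B}|^2/\Psi<\infty$. Let $\pi(B)\ge1$ and $u=\pi*\kappa_0$. By \eqref{eq:kappa}, Plancherel's theorem and the Cauchy--Schwarz inequality,
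\[
c\le\Big(\int_B\sqrt u\Big)^2\le C\,\cE(\sqrt u,\sqrt u)\le C\cJ(u)\le C\cJ(\pi).
\]
Hence $\Capa>0$.

\section{Proof of Theorem~\ref{thm:test}}

Write $\cE(g)=\cE(g,g)$ and $\Delta_j=w(R_{j+1})-w(R_j)$. For a set, $|\cdot|$ denotes Lebesgue measure.

\subsection{Upper bound on the capacity}

Given an exhaustion, let $g$ be the radial function that equals $1$ on $|x|\le R_0$, equals $K^{-j/2}$ on $|x|=R_j$, and is affine in $w(|x|)$ between consecutive radii. Then $u=g^2$ is positive, locally Lipschitz and integrable, and $u=1$ on $B$. It suffices to prove $\cJ(u)\le C\Gamma(R)$.

Fix $z$, and split $g=g_1+g_2$ with $g_1=(g-g(z))_+$. The function $g_1$ is supported in $|x|\le|z|$, and $\nabla g_2$ vanishes there. From $d\int g_1^2=-2\int g_1\langle x,\nabla g_1\rangle$ we get Hardy's inequality $\int g_1^2\le4\int|x|^2|\nabla g_1|^2$. Also $\int\{g_2(x+z)-g_2(x)\}^2dx\le|z|^2\int|\nabla g_2|^2$. Therefore
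\[
\int\{g(x+z)-g(x)\}^2dx\le32\int\min(|x|^2,|z|^2)|\nabla g|^2dx .
\]
Integrate against $\nu$, and use $|\nabla g|\le K^{-j/2}w'(|x|)/\Delta_j$ for $R_j<|x|<R_{j+1}$:
\begin{equation}\label{eq:radial}
\cE(g)\le C\int|x|^2h(|x|)|\nabla g|^2dx\le C\sum_jK^{-j}/\Delta_j .
\end{equation}

Considering separately $a\le K^3b$ and $a>K^3b$, and using \eqref{eq:Phi} in the first case, we get $\Phi(a,b)\le C(\sqrt a-\sqrt b)^2+a\log^+\{a/(K^3b)\}$. Hence
\begin{equation}\label{eq:split}
\cJ(u)\le C\cE(g)+\iint u(x)\log^+\frac{u(x)}{K^3u(x+z)}\,\nu(dz)\,dx .
\end{equation}
Let $R_{j-1}<|x|\le R_j$, with $R_{-1}=0$, so that $u(x)\le K^{1-j}$. Let $i$ be the least index greater than $j$ with $|z|\le R_i$. Then $|x+z|\le R_{i+1}$ and $u(x+z)\ge K^{-i-1}$. So the logarithm in \eqref{eq:split} is at most
\[
(i-j-1)\log K=\#\{l>j:R_l<|z|\}\log K .
\]
The double integral is thus at most $C\sum_jK^{-j}R_j^d\sum_{l>j}T(R_l)$. With \eqref{eq:radial}, this proves the bound.

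\subsection{Lower bound on the capacity}

Let $\nu$ be unimodal. A \emph{slice} of $g$ is a function $\min\{(g-a)_+,b-a\}$ with $0\le a\le b$. For disjoint intervals $(a,b)$, the energies of the slices sum to at most $\cE(g)$. Indeed, their increments have a common sign and add up to at most the increment of $g$ in absolute value, and their gradients live on disjoint sets. The next lemma combines Nash's Fourier argument \cite{Nash} with the slicing method of Maz'ya \cite{Mazya}.

\begin{lemma}\label{lem:condenser}
Let $g\in H^1(\R^d)$ with $0\le g\le1$. Suppose $|\{g=1\}|\ge|B|\rho^d$ and $|\{g>0\}|=|B|\tilde\rho^{\,d}$, where $1\le\rho\le\tilde\rho$. Then $\cE(g)\ge c/\{w(2\tilde\rho)-w(\rho)\}$.
\end{lemma}

\begin{proof}
Suppose $\phi\in H^1$ vanishes outside a set of measure $|B|s^d$, with $s\ge1$. Then $|\widehat\phi|^2\le|B|s^d\|\phi\|_2^2$. So for a small $c_d\le1$, at least half of $\int|\widehat\phi|^2$ comes from $|\xi|\ge c_d/s$. Lemma~\ref{lem:symbol}(c) and $h(s/c_d)\ge c_d^2h(s)$ give
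\begin{equation}\label{eq:FK}
\cE(\phi)\ge c\,h(s)\|\phi\|_2^2 .
\end{equation}

Put $s_k=2^k\rho$, and let $N\ge1$ be least with $s_N\ge\tilde\rho$. Then $s_N\le2\tilde\rho$. Choose levels $1=a_0\ge a_1\ge\dots\ge a_N=0$ with $|\{g>a_k\}|\le|B|s_k^d\le|\{g\ge a_k\}|$. The slice between $a_{k+1}$ and $a_k$ vanishes outside a set of measure $|B|s_{k+1}^d$, and its squared norm is at least $|B|s_k^d(a_k-a_{k+1})^2$. By \eqref{eq:FK}, $h(s_{k+1})\ge h(s_k)/4$ and the Cauchy--Schwarz inequality,
\[
\cE(g)\ge c\sum_{k<N}s_k^dh(s_k)(a_k-a_{k+1})^2\ge c\Big(\sum_{k<N}\frac1{s_k^dh(s_k)}\Big)^{-1}.
\]
Finally, $1/(s_k^dh(s_k))\le C\{w(s_{k+1})-w(s_k)\}$ because $h$ is nonincreasing.
\end{proof}

Let $\pi(B)\ge1$. By \eqref{eq:kappa}, a fixed multiple $u$ of $\pi*\kappa_0$ exceeds $1$ on $B$, and $\cJ(u)\le C\cJ(\pi)$. Put $\Omega_j=\{u>K^{-j}\}$, and define $\rho_j$ by $|\Omega_j|=|B|\rho_j^d$. Then $1\le\rho_0\le\rho_1\le\cdots$, and $\sum_jK^{-j}\rho_j^d<\infty$ because $u$ is integrable. Set
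\[
R_0=2\rho_0,\qquad R_{j+1}=\max(2R_j,2\rho_{j+1}).
\]
Then
\begin{equation}\label{eq:Rj}
R_j^d\le2^d\sum_{l\le j}2^{d(j-l)}\rho_l^d .
\end{equation}
Since $2^d<K$, this is an exhaustion. We bound both parts of $\Gamma(R)$ by $C\cJ(u)$.

\emph{1. The first part.} Let $g_j$ be the slice of $\sqrt u$ between $K^{-(j+1)/2}$ and $K^{-j/2}$, divided by its height. Then $\sum_jK^{-j}\cE(g_j)\le4\cE(\sqrt u)\le4\cJ(u)$. Also $g_j=1$ on $\Omega_j$, and $\{g_j>0\}=\Omega_{j+1}$.

Suppose $R_j=2\rho_j$. Then $\Delta_j$ is at least $w(2\rho_{j+1})-w(2\rho_j)$ and at least $w(4\rho_j)-w(2\rho_j)$. By \eqref{eq:doubling}, $(1+2^d)\Delta_j\ge w(2\rho_{j+1})-w(\rho_j)$, and Lemma~\ref{lem:condenser} gives $1/\Delta_j\le C\cE(g_j)$. Otherwise $j\ge1$ and $R_j=2R_{j-1}$, and \eqref{eq:doubling} gives $1/\Delta_j\le2^d/\Delta_{j-1}$. By induction, $1/\Delta_j\le C\sum_{l\le j}2^{d(j-l)}\cE(g_l)$. Summing, $\sum_jK^{-j}/\Delta_j\le C\cJ(u)$.

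\emph{2. The second part.} For $a,b>0$,
\begin{equation}\label{eq:levels}
\sum_{j\ge0}K^{-j}\mathbf 1\{a>K^{-j}\}\,\#\{i>j:b\le K^{-i}\}\le C\,\Phi(a,b).
\end{equation}
To see this, let $j_0$ be the least index with $a>K^{-j_0}$, and let $n$ be the count for $j=j_0$. The left side is at most $2an$. If $n\ge1$, then $a/b>K^n$, so $\Phi(a,b)\ge a(n\log K-1)\ge(\log4-1)an$.

If $|S|\le|B|\rho^d$, unimodality gives $\nu(S^c)\ge T(2\rho)$. For radial $\nu$, compare $S$ with the centered ball of radius $\rho$. For $d=1$, compare it on each half-line with the interval of length $2\rho$ next to the origin.

Now put $a=u(x)$ and $b=u(x+z)$ in \eqref{eq:levels}, and integrate against $\nu(dz)dx$. Taking $S=\Omega_i-x$, we get
\[
\sum_jK^{-j}\rho_j^d\sum_{i>j}T(2\rho_i)\le C\cJ(u).
\]
Since $R_i\ge2\rho_i$, inequality \eqref{eq:Rj} gives
\[
\sum_jK^{-j}R_j^d\sum_{i>j}T(R_i)\le2^d\sum_lK^{-l}\rho_l^d\sum_{j\ge l}\Big(\frac{2^d}K\Big)^{j-l}\sum_{i>l}T(2\rho_i)\le C\cJ(u).
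\]
Thus $\Gamma(R)\le C\cJ(\pi)$. The statements on admissibility follow from Theorem~\ref{thm:adm}. \qed

\section{Proof of Corollary~\ref{cor:scaling}}

(i) Define $\bar w$ and $\bar\Delta_j$ from $\bar h$ as $w$ and $\Delta_j$ were defined from $h$. Then $\Delta_j\ge\bar\Delta_j$, and $\bar w$ satisfies \eqref{eq:doubling}. Weak scaling and $T\le\bar h$ give $\sum_{i>j}T(R_i)\le C\bar h(R_{j+1})$, with $C$ depending on $\bar h$. Monotonicity gives $\bar\Delta_j\le1/\{R_j^d\bar h(R_{j+1})\}$. So for every exhaustion,
\[
\Gamma(R)\le C\sum_jK^{-j}/\bar\Delta_j .
\]

Fix $L>0$. Put $R_0=1$, and let $R_{j+1}$ be the least $r\ge2R_j$ with $\bar w(r)-\bar w(R_j)\ge L2^{-dj}$. It exists because $\bar w(\infty)=\infty$. If $R_{j+1}>2R_j$ held for all $j$, then $\bar w(R_j)\le2L$ for all $j$, which is impossible. So $R_{j+1}=2R_j$ for some $j$, and by \eqref{eq:doubling} for all later $j$. Hence $R_j=O(2^j)$ and $R$ is an exhaustion. Its cost is at most $C/L$, and $L$ is arbitrary.

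For the two special cases use the pair $(0,f)$, for which $h(r)=2r^{-2}\int_0^rs\,\Prob(|\varepsilon_0|>s)\,ds$. In both we may take $\bar h(r)=Cr^{-d}\log(er)$.

(ii) By (i), $w(\infty)=\infty$ implies admissibility. By Appendix~\ref{app:adm}, admissibility implies recurrence. For unimodal $\nu$, recurrence implies $w(\infty)=\infty$ by Lemma~\ref{lem:symbol}(c). For $d=1$, choose $\lambda>1$ with $h(\lambda r)\le h(r)/2$ for all $r\ge1$. With $\xi=1/(\lambda r)$,
\[
\tfrac12h(1/\xi)\le h(r)-h(\lambda r)\le r^{-2}\Big(A+\int_{|z|\le\lambda r}z^2\nu(dz)\Big)\le2\lambda^2\Psi(\xi).
\]
So \eqref{eq:CF} again implies $w(\infty)=\infty$. \qed

\section{Proof of Theorem~\ref{thm:counter}}

In both constructions $A=I$, so $f$ is smooth and bounded. We will also have $\int_{|z|>1}\log|z|\,\nu(dz)<\infty$, which is equivalent to $\E\log(1+|\varepsilon_0|)<\infty$ \cite[Theorem~25.3]{Sato}. Hence $\rr_1<\infty$ by Lemma~\ref{lem:brd}. By Theorem~\ref{thm:test}, it suffices to arrange that $w(\infty)=\infty$ and $\inf_R\Gamma(R)>0$.

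Note that $\Gamma(R)\ge1/w(R_1)$. So if the infimum were zero, there would be exhaustions with $\Gamma(R)<1$ and $R_1$ arbitrarily large. We show that no such exhaustions exist.

\subsection{Part (i)}

For integers $N_1=4$ and $N_{k+1}\ge2N_k$, put $L_k=16^{N_k}$ and $p_k=2^{-k}/N_k$. Let $\nu=\sum_{k\ge1}p_kU_k$, where $U_k$ is the uniform law on the centered ball of radius $2L_k$. This measure is unimodal and has a finite logarithmic moment. Also $T(r)\ge p_k/2$ for $r\le L_k$.

We have $r^2h(r)\le v_k+r^2/N_{k+1}$, where $v_k=d+4\sum_{l\le k}p_lL_l^2$ depends only on $N_1,\dots,N_k$. Since $d\le2$, we can choose $N_{k+1}$ so large that
\[
\int_1^\infty\frac{dr}{r^{d-1}(v_k+r^2/N_{k+1})}\ge k .
\]
Then $w(\infty)=\infty$.

Suppose $\Gamma(R)<1$ and $R_1>L_1$. We claim that $R_{N_k}>L_k$ for all $k$. This is clear for $k=1$. If it holds for $k$ and fails for $k+1$, then the term $j=N_k$ of \eqref{eq:Gamma} is at least
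\[
K^{-N_k}L_k^d\,(N_{k+1}-N_k)\,p_{k+1}/2\ge K^{N_k}2^{-k-3}\ge1,
\]
since $N_k\ge k+3$. This proves the claim. But then $K^{-N_k}R_{N_k}^d\ge1$ for all $k$, so $R$ is not an exhaustion. \qed

\subsection{Part (ii)}

Here $K=4$. Let $T_0(r)=2\int_r^\infty n_0$ and $\eta(r)=\int_r^\infty ds/(s^3n_0(s))$. Both tend to zero, and by monotonicity
\begin{equation}\label{eq:eta}
\frac1{r^2n_0(r)}\le2\eta(r).
\end{equation}
Fix the integers $N_1=1$ and $N_{k+1}=N_k+3+16^{N_k+1}$.

\emph{1. Construction.} We choose $a_1<b_1<a_2<\cdots$, and set $n(z)=n_0(b_k)$ for $a_k\le|z|\le b_k$ and $n=n_0$ elsewhere. Then $n\le n_0$ is symmetric and unimodal. Put $v_k=1+\int_{|z|<a_k}z^2n(z)dz$, which depends only on $a_k$ and the earlier choices.

Given the earlier choices, take $a_k$ so large that
\[
a_k\ge4^{N_k},\qquad6\eta(a_k)\le4^{-N_{k+1}},
\]
and, if $k\ge2$, so that $a_k>b_{k-1}$ and $T_0(a_k)\le1/(4v_{k-1})$. For $r\ge a_k$, \eqref{eq:eta} gives $r^2n_0(r)\ge4$, and hence $T_0(r)\ge8/r$. Thus $v_k\ge\frac23a_k^3n_0(a_k)\ge2a_k$ and $T_0(a_k)>1/v_k$.

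The function $b\mapsto2(b-a_k)n_0(b)+T_0(b)$ is continuous, equals $T_0(a_k)$ at $b=a_k$, and tends to zero. Choose $b_k>a_k$ where it equals $1/v_k$. Then $T_0(b_k)\le1/v_k$, so $b_k\ge8v_k$.

\emph{2. Estimates.} The final measure satisfies
\begin{equation}\label{eq:tails}
T(a_k)\le\frac1{v_k},\qquad T(b_k/2)\ge b_kn_0(b_k)+T_0(b_k)-T_0(a_{k+1})\ge\frac1{4v_k}.
\end{equation}
Consequently
\begin{equation}\label{eq:gap}
v_k\le r^2h(r)\le v_k+r^2/v_k\qquad(r\ge a_k).
\end{equation}
The interval $[v_k/2,v_k]\subset[a_k,b_k]$ therefore contributes at least $1/4$ to $w$. Hence $w(\infty)=\infty$.

By monotonicity of $n$, we have $r^2h(r)\ge\frac23r^3n(r)$ for all $r$. With \eqref{eq:eta}, this gives
\begin{equation}\label{eq:between}
w(a_{k+1})-w(b_k/2)\le\frac9{4b_k^2n_0(b_k)}+\frac32\eta(b_k)\le6\eta(a_k)\le4^{-N_{k+1}} .
\end{equation}

\emph{3. The cost is bounded below.} Suppose $\Gamma(R)<1$ and $R_1\ge a_1$. Then $\Delta_j>4^{-j}$ for all $j$. We show by induction that $R_{N_k}\ge a_k$, the case $k=1$ being assumed.

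Put $j=N_k$ and $l=N_{k+1}-1=j+2+16^{j+1}$. By \eqref{eq:gap}, $\Delta_j\le R_{j+1}/v_k$, so $R_{j+1}>4^{-j}v_k$. If $R_l\le b_k/2$, then \eqref{eq:tails} gives
\[
\Gamma(R)\ge4^{-j-1}R_{j+1}\sum_{i=j+2}^lT(R_i)\ge4^{-2j-1}v_k\cdot\frac{16^{j+1}}{4v_k}=1,
\]
which is false. So $R_l>b_k/2$. If $R_{l+1}<a_{k+1}$, then \eqref{eq:between} gives $\Delta_l\le4^{-l-1}$, which is also false. This completes the induction.

It follows that $4^{-N_k}R_{N_k}\ge1$ for all $k$, so $R$ is not an exhaustion. \qed

\end{document}
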